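# Fractional Online Load Minimization with Imprecise Forecasts: Two Moments Buy One Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In online allocation, each arriving request offers a menu of load vectors on $d$ resources. Cohen and Panigrahi showed that $d$ weights fitted to the instance suffice for a nearly optimal fractional solution. We ask what is achievable when the prediction is fitted to a forecast, and the actual requests are unlabeled, adversarially ordered, multiplicatively distorted copies of the forecast ones.

Suppose that the distortion has bounded $p$th moment within each class of forecast requests. For every integer $k\ge1$ and every fixed $p\in(2k-1,2k+1)$, we prove that the optimal competitive ratio for fractionally minimizing the maximum load is
$$\big(\log^{(k)}d\big)^{(2k+1-p)/2\,\pm\,o(1)},$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm.

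The upper bound is information-theoretic. It holds for every monotone, homogeneous minimization objective, and it uses only a target load vector and $d^{O(p)}$ requests sampled from the forecast. The lower bound holds on unrelated machines, even if the whole forecast is known. In contrast, every stateless rule loses a factor polynomial in $d$.

## 1 Introduction

A learning-augmented algorithm should perform well when its prediction is right, and it should degrade slowly when the prediction is wrong. For online allocation, the first requirement is well understood. Without predictions, the best competitive ratio for the maximum load on $d$ resources is $\Theta(\log d)$ [1, 3]. Cohen and Panigrahi [8] reduced this to $1+\epsilon$ for fractional solutions, using one learned weight per resource. Their result allows arbitrary vector options, so it covers routing and scheduling together.

Much less is known about the second requirement. The analysis in [8] tolerates an additive error of $\epsilon^3/d^3$ in each weight. For assignment problems, earlier work allows larger errors in the weights [15], or in the volume of each job type [16]. These results do not address a basic kind of error: the numbers inside a request, such as its processing times, differ from their forecast values.

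We study this kind of error. A forecast lists classes of requests and their volumes. An adversary distorts the requests entry by entry, removes their class labels, and presents them in any order. With labels, one could simply copy the forecast's solution. Without them, a request may resemble many classes, and the right interpretation may depend on later arrivals.

We determine the cost of this ambiguity. It is governed by the number of bounded moments of the distortion. The table gives three cases, with $o(1)$ terms in the exponents omitted.

| Information | Optimal ratio for the maximum load |
|---|---|
| no forecast | $\log d$ |
| bounded second moment | $\sqrt{\log d}$ |
| bounded fourth moment | $\sqrt{\log\log d}$ |
| bounded sixth moment | $\sqrt{\log\log\log d}$ |

As in [8], the size of our prediction does not depend on the number of steps, and the prediction is obtained by sampling. Unlike the rule in [8], our algorithm reacts to the requests it has already seen. We show that this is necessary.

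**Organization.** Section 2 gives the model and results, and Section 3 discusses earlier work. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives applications. Two shorter proofs are in the appendices.

## 2 Our Contributions

**Online Allocation Problem.** A *request* $A$ is a finite nonempty list of options in $\mathbb R^d_+$. An instance $I$ is a finite sequence of pairs $(A_t,n_t)$, where the *mass* $n_t\ge0$ is the amount of $A_t$ that arrives at step $t$. (In [8], all masses are 1.) The algorithm irrevocably picks $y_t\in\operatorname{conv}A_t$, and its load is $\ell=\sum_tn_ty_t$.

The goal is to minimize $f(\ell)$, where $f$ is *well-behaved*: nonnegative, monotone, and homogeneous of degree one. The **MinMax** objective is $f(\ell)=\max_i\ell_i$. *Unrelated machines* is the case in which each option loads one coordinate. Vector inequalities are coordinatewise.

**Forecasts and Their Error.** A *forecast* $\hat I$ is a finite list of classes $(B_j,m_j)$, each a request with a positive mass. The *distortion* $\rho(A,B)$ is the least $\rho\ge1$ such that the options of $A$ and $B$ can be paired off with all corresponding entries within a factor $\rho$. It is infinite if there is no such pairing.

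A *coupling* of $I$ and $\hat I$ is a matrix $\pi\ge0$ with $\sum_j\pi_{tj}=n_t$ and $\sum_t\pi_{tj}=m_j$. For $p\ge1$, the *$p$th moment error* is
$$\eta_p=\min_\pi\ \max_j\Big(\frac1{m_j}\sum_t\pi_{tj}\,\rho(A_t,B_j)^p\Big)^{1/p}.$$
The algorithm does not know the coupling, and nothing about $I$ is random.

For well-behaved $f$,
$$\mathrm{OPT}(\hat I)\le\eta_p\cdot\mathrm{OPT}(I).\tag{1}$$
To see this, take an optimal coupling and a solution $(y_t)$ of $I$, and write $\rho_{tj}=\rho(A_t,B_j)$. The counterpart of $y_t$ in $\operatorname{conv}B_j$ is at most $\rho_{tj}y_t$. Serve $B_j$ by averaging these counterparts with weights $\pi_{tj}/\rho_{tj}$. By Jensen's inequality the weights sum to at least $m_j/\eta_p$, so class $j$ creates load at most $\eta_p\sum_t\pi_{tj}y_t$.

**The Optimal Competitive Ratio.** Our main result consists of the next two theorems. In both, $k$ and $p$ are fixed and $d$ is sufficiently large.

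**Theorem 2.1.** *Let $k\ge1$ be an integer, $2k-1<p\le2k+1$, and $\epsilon>0$. Let $z$ be the load of any fractional solution of a forecast $\hat I$. There is a deterministic online algorithm whose prediction consists of $z$ and a weighted sample of $d^{O(k)}$ requests from $\hat I$, with the following guarantee. With probability at least $1-e^{-d}$ over the sample, on every instance with finite error,*
$$\ell\le C_{p,\epsilon}\;\eta_p^{\,p}\,\big(\log^{(k)}d\big)^{(2k+1-p)/2+\epsilon}\cdot z .$$

The algorithm need not know $\eta_p$. We do not bound its running time. If $z$ is optimal for a well-behaved $f$, then by (1) the competitive ratio is at most $\eta_p$ times the displayed factor.

**Theorem 2.2.** *Let $k\ge1$ be an integer, $2k-1\le p<2k+1$, and $L=\log^{(k)}d$. There is a forecast on $d$ unrelated machines with the following property. Every fractional online algorithm for **MinMax**, even a randomized one that knows the forecast, has competitive ratio*
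$$\Omega_p\Big(\big(L/\log^2L\big)^{(2k+1-p)/2}\Big)$$
*on instances with $\eta_p\le2$.*

Thus, for **MinMax** with $\eta_p\le2$, the exponents match whenever $p$ is not an odd integer.

**Bounded Distortion.** The upper bound proof also applies when $k$ grows with $d$.

**Corollary 2.3.** *Suppose that the whole forecast is known, and that some coupling uses only pairs of distortion at most $\rho$. Then an online algorithm achieves $\ell\le(2\rho)^{O(\log^*d)}z$.*

**Stateless Rules.** A rule is *stateless* if $y_t$ depends only on $A_t$ and the prediction. The exponential rule of [8] is an example.

**Proposition 2.4.** *For every $p\ge1$, there is a forecast on $d$ unrelated machines such that every stateless rule has **MinMax** ratio at least $d^{1/(p+1)}/4$ on instances with $\eta_p\le2$. This holds for any prediction computed from the forecast.*

**An Explicit Algorithm.** A cascade of water-filling steps reaches each iterated logarithm, at the price of more moments.

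**Theorem 2.5.** *Fix $k\ge1$ and $p\ge2^k-1$. Given the whole forecast, a solution of it with load $z$, and a bound $\eta\ge\eta_p$, the algorithm of Appendix B achieves $\ell\le O(\eta^p\log^{(k)}d)\,z$ for large $d$.*

**Consistency.** Theorem 2.1 can be combined with [8]. After rescaling the coordinates by $z$, Theorem 4.2 of [8] gives a stateless rule with load at most $(1+O(\epsilon))z$ on $\hat I$. Follow that rule until it would exceed this bound, and then switch to our algorithm, whose analysis applies to any subsequence of $I$. The combination is nearly optimal on a perfect forecast, and otherwise adds only $(1+O(\epsilon))z$ to our bound.

## 3 Related Work

The closest work is on learned weights for online assignment, by Lattanzi et al. [15], Lavastida et al. [16], Li and Xian [17], and Cohen and Panigrahi [7, 8].

Lavastida et al. proposed *instance robustness*, in which error is a distance between the predicted and actual instances. We adopt this viewpoint. Their load balancing result concerns restricted assignment, with errors in the volume of each job type. Eliáš et al. [9] treat unrelated machines with hypotheses about the frequencies of job types. In both cases an arriving job reveals its type, so the ambiguity studied here does not arise.

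Multiplicative distortion was used as an error measure for flow time by Azar, Leonardi and Touitou [2]. Matching actual requests to predicted ones was used for graph problems by Azar, Panigrahi and Touitou [4].

Ghuge, Singla and Wang [13] and Faw, Singla and Wang [11] obtain nearly optimal allocations from very few samples when requests are small. Their samples come from the true request distributions or from the true instance. Ours come from a forecast that an adversary then distorts.

Kesselheim, Molinaro, Patton and Singla [14] derive online guarantees from minimax duality and martingale inequalities. Their $O(\log d)$ bound for load balancing uses the running maximum of a dual martingale. That running maximum is the first step of our construction in Lemma 4.1; the later steps and their stability are the new part. We turn the resulting inequality into an algorithm by the Burkholder method, as used in online learning [12]. Our lower bound was inspired by the tower-type construction of Bun, Nissim, Stemmer and Vadhan [6] for private interior points, although it uses no result about privacy.

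## 4 Online Allocation for a Well-Behaved Objective via a Sampled Forecast

This section proves Theorem 2.1. In the dual view, an adversary moves a price vector as a martingale, and each request pays its cheapest price on arrival. The price of a fixed request is then a supermartingale.

We bound that price at all times using one random variable that changes little under distortion. Since this variable does not depend on the arrival time, it can be charged to the forecast through a coupling chosen in hindsight.

All probability spaces below are finite. Filtrations start with the trivial $\sigma$-field, and $\mathbb E_t$ denotes conditional expectation at time $t$.

### 4.1 Stable Majorants of Supermartingales

Fix an integer $k\ge1$, $a\in[0,1]$ and $L_0\ge1$. Define
$$L_{j+1}=1+\ln L_j,\qquad \Lambda=L_k^{1-a}L_{k+1},\qquad \kappa(\rho)=\rho^{2k-1+2a}\big(16(1+\ln\rho)\big)^k .$$

**Lemma 4.1.** *Let $\varphi=(\varphi_0,\dots,\varphi_T)$ be a positive supermartingale whose values are all within a factor $L_0$ of one another. One can assign to each such $\varphi$ a positive random variable $\Psi(\varphi)$ such that:*

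1. *$\mathbb E_t\Psi(\varphi)\ge\varphi_t$ for all $t$.*
2. *$\mathbb E\Psi(\varphi)\le\Lambda\varphi_0$.*
3. *If $\varphi/\rho\le\varphi'\le\rho\varphi$ at all times and outcomes, then $\Psi(\varphi')\le\kappa(\rho)\Psi(\varphi)$ at every outcome.*

We need a counting claim. For a positive nondecreasing sequence $w_t,\dots,w_r$, set $w_{t-1}=0$ and
$$\nu(w)=\sum_{s=t}^r\Big(1-\frac{w_{s-1}}{w_s}\Big).$$
Since $1-x\le\ln(1/x)$, we have $1\le\nu(w)\le1+\ln(w_r/w_t)$.

**Claim 4.2.** *If two such sequences are termwise within a factor $\sigma$, then $\nu(w')\le4(1+\ln\sigma)\,\nu(w)$.*

*Proof.* Split the indices into runs. A new run starts as soon as $w$ is at least twice its value at the start of the current run.

If $s<s'$ are consecutive starts, the terms of $\nu(w)$ with index in $(s,s']$ sum to at least $1-w_s/w_{s'}\ge1/2$. The term with index $t$ is 1. Hence there are at most $2\nu(w)$ runs.

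Within a run, $w'$ grows by a factor of at most $2\sigma^2$. So each run contributes at most $1+\ln(2\sigma^2)\le2(1+\ln\sigma)$ to $\nu(w')$. ∎

*Proof of Lemma 4.1.* A *chain* is a sequence of random variables $X_0\ge\dots\ge X_T>0$, not necessarily adapted. Put $X_{T+1}=0$. The *overhead* of the chain is the adapted process $Z_t=\mathbb E_tX_t/\varphi_t$.

**Refining a chain.** For $b\in[0,1]$, let $w_{t,r}=\max_{t\le s\le r}Z_s^{-b}$ and $w_{t,t-1}=0$. The *$b$-refinement* of $X$ is
$$X_t^+=\sum_{r=t}^T(w_{t,r}-w_{t,r-1})X_r=\sum_{r=t}^Tw_{t,r}(X_r-X_{r+1}).\tag{2}$$
The second form shows that $X^+$ is a chain, because $w_{t,r}$ is nonincreasing in $t$. The first form gives $X_t^+\ge Z_t^{-b}X_t$.

Let $\nu_{t,r}=\nu(w_{t,t},\dots,w_{t,r})$ and $\nu_{t,t-1}=0$. The increment $w_{t,r}-w_{t,r-1}$ is known at time $r$, and it is nonzero only when $w_{t,r}=Z_r^{-b}$. Conditioning the $r$th term of the first form on time $r$ gives
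$$\mathbb E_tX_t^+=\mathbb E_t\sum_{r=t}^T\varphi_rZ_r^{1-b}(\nu_{t,r}-\nu_{t,r-1}).\tag{3}$$

Put $\varphi_{T+1}=0$. For any adapted sequence $(\mu_r)$ with $\mu_{t-1}=0$, summation by parts gives
$$\mathbb E_t\sum_{r=t}^T\varphi_r(\mu_r-\mu_{r-1})=\mathbb E_t\sum_{r=t}^T\mu_r(\varphi_r-\mathbb E_r\varphi_{r+1}).\tag{4}$$
The weights $\varphi_r-\mathbb E_r\varphi_{r+1}$ are nonnegative, and their sum has conditional expectation $\varphi_t$. In particular, (4) is monotone in $\mu$.

**The construction.** Start with $X^0_t=1$ for $t\le T$. For $j<k$, let $X^{j+1}$ be the $1$-refinement of $X^j$. Thus $X^1_t=\max_{r\ge t}\varphi_r$. Let $X^{k+1}$ be the $a$-refinement of $X^k$, and set $\Psi(\varphi)=X^{k+1}_0$. Write $Z^j$ for the overhead of $X^j$.

The values of $Z^0=1/\varphi$ are within a factor $L_0$ of one another. If those of $Z^j$ are within a factor $L_j$, then $1\le\nu_{t,r}\le L_{j+1}$ in the refinement of $X^j$. By (3), (4) and induction,
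$$1\le Z^j_t\le L_j\qquad(1\le j\le k).$$

Property 1 follows from
$$\mathbb E_t\Psi\ge\mathbb E_tX^{k+1}_t\ge(Z_t^k)^{1-a}\varphi_t\ge\varphi_t .$$
Property 2 follows from (3) and (4) with $b=a$, using $(Z^k_r)^{1-a}\le L_k^{1-a}$ and $\nu_{0,r}\le L_{k+1}$.

**Stability.** Use primes for the objects built from $\varphi'$. Suppose that $X'\le KX$, and that $Z$ and $Z'$ are within a factor $\sigma$. In (2), replace $X'$ by $KX$ using the first form, and then $w'$ by $\sigma^bw$ using the second. This yields
$$X'^+\le K\sigma^bX^+.\tag{5}$$

The overheads are much more stable than (5) suggests. For $b=1$, equation (3), Claim 4.2 and the monotonicity of (4) give
$$\mathbb E_tX'^+_t\le\rho\,\mathbb E_t\sum_r\varphi_r(\nu'_{t,r}-\nu'_{t,r-1})\le4\rho(1+\ln\sigma)\,\mathbb E_tX^+_t .$$
By symmetry, the new overheads are within a factor $4\rho^2(1+\ln\sigma)$.

Let $\bar\sigma=16\rho^2(1+\ln\rho)$. Then $1+\ln\bar\sigma\le4(1+\ln\rho)$, so $4\rho^2(1+\ln\bar\sigma)\le\bar\sigma$. The initial overheads are within a factor $\rho\le\bar\sigma$. By induction, $Z^j$ and $Z'^j$ are within a factor $\bar\sigma$ for $1\le j\le k$. Applying (5) to all $k+1$ refinements gives
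$$\Psi(\varphi')\le\rho\,\bar\sigma^{\,k-1+a}\,\Psi(\varphi)\le\kappa(\rho)\Psi(\varphi).\qquad∎$$

### 4.2 Learning the Prediction

**Preprocessing.** If $z_i=0$, delete coordinate $i$ and every option that uses it. The forecast's solution survives, and distortions do not increase. Rescale the other coordinates so that $z=\mathbf 1$. (Unused coordinates may be added to keep the dimension $d$. We use only that $\hat I$ has a solution of load at most $\mathbf 1$.)

Define
$$h_A(\theta)=\min_{v\in A}\langle\theta,v\rangle,\qquad s(A)=h_A(\mathbf 1).$$
The function $h_A$ is concave, monotone and homogeneous on $\mathbb R^d_+$, and $h_A\le\rho(A,B)h_B$. Requests with $s(A)=0$ can be served at no cost and are coupled only to one another, so we discard them.

**Tests.** Let $\Delta$ be the probability simplex in $\mathbb R^d$. Set $u=\mathbf 1/d$, $N=16d^3$ and $L_0=2d$. Given a martingale $\theta_0,\dots,\theta_N$ in $\Delta$, the process
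$$\varphi^A_t=h_A(\theta_t+u)$$
is a supermartingale with values in $[s(A)/d,\,2s(A)]$. So Lemma 4.1 applies to it.

A *test* is a function of a request, of one of two kinds:

- a *basic test* $A\mapsto h_A(\theta+u)$, for some $\theta\in\Delta$;
- a function $A\mapsto\Psi(\varphi^A)(\omega)$, for some such martingale, on any finite filtered space, and some outcome $\omega$.

Every test $g$ is positive and satisfies
$$g(A)\le\kappa(\rho(A,B))\,g(B).\tag{6}$$
The construction also gives $g(cA)=c\,g(A)$ for $c>0$. For a list $P$ of pairs $(A_t,n_t)$, write $g(P)=\sum_tn_tg(A_t)$.

**The sample.** Let $W=\sum_jm_js(B_j)$, and note that $W\le d$. Draw $n$ classes independently, choosing class $j$ with probability $m_js(B_j)/W$. For each draw of class $j$, put $B_j$ in a list $S$ with mass $W/(n\,s(B_j))$.

**Lemma 4.3.** *For some $n=d^{O(k)}$, with probability at least $1-e^{-d}$, every test satisfies $|g(S)-g(\hat I)|\le1$.*

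*Proof.* By homogeneity, $g(S)/W$ is an empirical mean of $g$ over requests scaled to have $s(A)=1$. Its expectation is $g(\hat I)/W$. We restrict all functions to such requests, and let $\mathfrak R$ denote Rademacher complexity for $n$ samples.

We use two published facts.

- For a class with values in $[0,2]$, with probability at least $1-\beta$, all empirical means are within $2\mathfrak R+O(\sqrt{\log(1/\beta)/n})$ of their expectations (see [5]).
- Let $G:\mathbb R^M\to\mathbb R$ be $\lambda$-Lipschitz in the Euclidean norm. The class of functions $G(g_1,\dots,g_M)$ with $g_i\in\mathcal G_i$ has complexity at most $\sqrt2\lambda\sum_i\mathfrak R(\mathcal G_i)$ [18].

Let $\mathcal H$ be the class of basic tests. Its values lie in $[1/d,2]$. Since $\theta'+u\le(1+d\|\theta-\theta'\|_\infty)(\theta+u)$, a basic test is $2d$-Lipschitz in $\theta$ for the maximum norm. A net of $\Delta$ therefore gives $\mathfrak R(\mathcal H)=O(\sqrt{d\log(dn)/n})$.

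For $1\le j\le k+1$, let $\mathcal X_j$ consist of the functions $A\mapsto X^j_t(\omega)$ built from $\varphi^A$, over all martingales, times and outcomes. A member of $\mathcal X_1$ is a maximum of $N+1$ basic tests. All later refinements have $w\le1$, so every $\mathcal X_j$ takes values in $[0,2]$.

By (2), for $1\le j\le k$, a member of $\mathcal X_{j+1}$ has the form
$$\sum_{r=0}^N(x_r-x_{r+1})\max_{s\le r}\,(g_s/y_s)^b,\qquad x_{N+1}=0,$$
with $x_r\in\mathcal X_j$, $y_r\in\operatorname{conv}\mathcal X_j$ and $g_r\in\mathcal H$. Here $y_r$ is the conditional expectation of $x_r$, so its values lie in $[1/d,2]$. If the starting time is $t>0$, we fill the earlier indices with copies of index $t$.

This formula is $d^{O(1)}$-Lipschitz on the box where its arguments lie. Convex hulls do not change Rademacher complexity. Hence
$$\mathfrak R(\mathcal X_{j+1})\le d^{O(1)}\big(\mathfrak R(\mathcal X_j)+\mathfrak R(\mathcal H)\big),$$
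and so $\mathfrak R(\mathcal X_{k+1})\le d^{O(k)}\sqrt{\log n/n}$. A suitable $n=d^{O(k)}$ makes all deviations for $\mathcal H$ and $\mathcal X_{k+1}$ at most $1/d\le1/W$, with the required probability. ∎

From now on, assume the conclusion of Lemma 4.3. Every basic test has $g(\hat I)\le\langle\theta+u,\mathbf 1\rangle=2$, and hence $g(S)\le3$.

### 4.3 The Online Algorithm

Call a list $P$ *$H$-admissible* if
$$g(P)\le H\big(g(S)+1\big)\quad\text{for every test }g.$$
This notion depends only on the prediction, and it passes to sublists.

**Lemma 4.4.** *For each $H>0$, there is a deterministic online algorithm with load at most $6H\Lambda\cdot\mathbf 1$ on every $H$-admissible input.*

*Proof.* Let $P$ be admissible and $\theta\in\Delta$. A *continuation* of $(P,\theta)$ has an arbitrary finite length $T$ and consists of:

- a martingale $\theta_0=\theta,\theta_1,\dots,\theta_T$ in $\Delta$ with $\|\theta_t-\theta_{t-1}\|_\infty\le1/(4d)$;
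- adapted pairs $(A_t,n_t)$, for $1\le t\le T$, whose addition to $P$ leaves it admissible at every outcome.

Its value is $\mathbb E\sum_tn_th_{A_t}(\theta_t)$. Let $F_P(\theta)$ be the supremum of these values. Then $0\le F_P\le F_\emptyset$.

**Bounding the initial potential.** We show that $F_\emptyset\le6H\Lambda$. Fix a continuation, and let $Q$ be its random list of requests.

Put $\tau_0=0$. Let $\tau_{i+1}$ be the first time after $\tau_i$ with $\|\theta_t-\theta_{\tau_i}\|_\infty\ge1/(4d)$, or $T$ if there is none. The squared Euclidean increments of a martingale in $\Delta$ have expected sum at most 1. Therefore
$$\Pr[\tau_N<T]\le16d^2/N=1/d.$$

The basic test with $\theta=u$ equals $2s(A)/d$. Admissibility thus gives $\sum_tn_ts(A_t)\le2dH$. Since $h_A(\theta_t)\le s(A)$, the requests after $\tau_N$ contribute at most $2H$ in expectation.

For the other requests, build $\varphi^A$ from the martingale $\theta_{\tau_0},\dots,\theta_{\tau_N}$ with the stopped filtration. Let $g_\omega$ be the resulting test at outcome $\omega$. If $\tau_{i-1}<t\le\tau_i$, then $\theta_t\le\theta_{\tau_i}+u$. So for every $A$,
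$$h_A(\theta_t)\le\varphi^A_i\le\mathbb E_{\tau_i}\Psi(\varphi^A).$$
The mass of $A$ released in $(\tau_{i-1},\tau_i]$ is known at time $\tau_i$. Hence these requests contribute at most
$$\mathbb E\,g_\omega(Q)\le H\big(\mathbb E\,g_\omega(S)+1\big)\le H(3\Lambda+1).$$
The last step uses property 2 of Lemma 4.1 and the bound $g(S)\le3$ for basic tests. The total is at most $3H(\Lambda+1)\le6H\Lambda$.

**Two properties of the potential.** First, $F_P$ is concave. If $\|\theta'-\theta''\|_\infty\le1/(4d)$, a continuation from a point between them can move to one of the two endpoints, release mass zero, and continue from there. So $F_P$ is concave on every short segment, and therefore on $\Delta$.

Second, if $P'=P+(A,n)$ is admissible, then
$$F_P(\theta)\ge n\,h_A(\theta)+F_{P'}(\theta),\tag{7}$$
because a continuation can release $(A,n)$ without moving $\theta$.

**The allocation rule.** The algorithm maintains the invariant
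$$\langle\theta,\ell\rangle+F_P(\theta)\le6H\Lambda\qquad\text{for all }\theta\in\Delta,$$
where $P$ is the input so far. The invariant holds initially. When $(A,n)$ arrives, (7) gives
$$\sup_{\theta\in\Delta}\ \min_{y\in\operatorname{conv}A}\big[\langle\theta,\ell+ny\rangle+F_{P'}(\theta)\big]\le6H\Lambda .$$
The bracket is concave in $\theta$. It is affine and continuous in $y$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem [10] exchanges the supremum and the minimum. The algorithm plays a minimizing $y$, which preserves the invariant.

At the end, $F_P\ge0$ gives $\ell_i\le6H\Lambda$ for every $i$. ∎

*Proof of Theorem 2.1.* At each arrival, let $H$ be the least number in $\{1,2,4,\dots\}$ for which the whole input so far is $H$-admissible. Whenever $H$ changes, start a fresh run of Lemma 4.4.

Fix a coupling $\pi$, and put
$$H^*=\max_j\frac1{m_j}\sum_t\pi_{tj}\,\kappa(\rho_{tj})\ \ge1.$$
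By (6), every test satisfies $g(I)\le H^*g(\hat I)\le H^*(g(S)+1)$. So $H$ stays below $2H^*$. Summing over the runs gives
$$\ell\le24\,H^*\Lambda\,z.\tag{8}$$

Choose $a\ge0$ strictly below $(p-2k+1)/2$ and within $\epsilon/2$ of it. Then $\kappa(\rho)=O_{p,\epsilon}(\rho^p)$, so an optimal coupling has $H^*=O_{p,\epsilon}(\eta_p^p)$. Also $L_k=O(\log^{(k)}d)$, which gives
$$\Lambda=O_{p,\epsilon}\big((\log^{(k)}d)^{(2k+1-p)/2+\epsilon}\big).\qquad∎$$

*Proof of Corollary 2.3.* Use (8) with $S=\hat I$ and $a=0$. Some $k=\log^*d+O(1)$ has $L_k=O(1)$. Then $\Lambda=O(1)$ and $H^*\le(16\rho^3)^k$. ∎

## 5 A Matching Lower Bound

We first show that online algorithms yield stable majorants, which is a converse to Section 4. We then construct supermartingales that have no cheap stable majorants. In this section, filtrations end with the full $\sigma$-field.

### 5.1 From Supermartingales to Hard Instances

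Let $\mathcal U$ be a finite family of positive supermartingales $\varphi^u$. Let $\rho(u,v)$ be the least factor within which $\varphi^u$ and $\varphi^v$ agree at all times and outcomes. Define $\Gamma(\mathcal U)$ as the least $\Gamma$ for which there are random variables $\psi_u$ and $\chi_v\ge0$ with
$$\mathbb E_t\psi_u\ge\varphi^u_t,\qquad\psi_u\le\rho(u,v)^p\chi_v,\qquad\mathbb E\chi_v\le\Gamma\varphi^v_0\qquad\text{for all }u,v,t.\tag{9}$$
The first constraint, at the final time, forces $\psi_u>0$.

**Lemma 5.1.** *There is a forecast on at most $|\mathcal U|$ unrelated machines for which every online algorithm has ratio at least $\Gamma(\mathcal U)/2$ on instances with $\eta_p\le2$.*

*Proof.* Minimizing $\Gamma$ subject to (9) is a feasible, bounded linear program. Its dual provides adapted variables $n_{u,t}\ge0$, random variables $\pi_{uv}\ge0$, and numbers $m_v\ge0$ such that
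$$\sum_v\pi_{uv}=\sum_tn_{u,t},\qquad\sum_u\pi_{uv}\rho(u,v)^p\le m_v$$
at every outcome, and
$$\sum_vm_v\varphi^v_0=1,\qquad\mathbb E\sum_{u,t}n_{u,t}\varphi^u_t=\Gamma(\mathcal U).$$

Create a machine for each $v$ with $m_v>0$. Let request $A_u$ have processing time $\rho(u,v)/m_v$ on machine $v$. The multiplicative triangle inequality gives $\rho(A_u,A_v)\le\rho(u,v)$. The forecast consists of the classes $(A_v,m_v)$.

To generate the input, draw an outcome and release mass $n_{u,t}$ of each $A_u$ at time $t$. At the end, release the remaining mass $m_v-\sum_u\pi_{uv}$ of each $A_v$. Couple the first part by $\pi$, and the remainder to its own class. This shows $\eta_p^p\le2$. Sending everything coupled to class $v$ to machine $v$ shows $\mathrm{OPT}\le2$.

Consider a $\gamma$-competitive algorithm. We may assume that it is deterministic, since replacing its assignments by their expectations does not increase the expected maximum load. Then $\ell_v\le2\gamma$ always.

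Let $M^v$ be the martingale in the Doob decomposition of $\varphi^v$, so $M^v\ge\varphi^v$ and $M^v_0=\varphi^v_0$. We have
$$\mathbb E\sum_vm_vM^v_T\ell_v\le2\gamma.$$
A unit of $A_u$ placed on $v$ at time $t$ contributes $\rho(u,v)M^v_t\ge\varphi^u_t$ to this sum in conditional expectation. Hence the left side is at least $\Gamma(\mathcal U)$. ∎

### 5.2 The Construction

Fix $k$ and $p\in[2k-1,2k+1)$, and let $R\ge\max(k,2)$ be an integer. Set $q_1=R^2$, and define recursively
$$b_j=\lceil8\ln(4kq_j)\rceil\quad(j\ge1),$$
$$D_j=2k\,R^{\,2+2\sum_{i<j}q_ib_i},\qquad q_j=\lceil8kR^2D_j^p\rceil\quad(j\ge2).$$

**The probability space.** Take an ordered tree with its root in layer $k+1$ and its leaves in layer 1. Each node in layer $j+1$ has $q_j$ children. Each node in layer $j\le k$ holds a *block* of $b_j$ symbols. All symbols are independent and uniform in $[R^2]$.

The filtration reveals one block per step, in post-order: siblings from left to right, and children before their parent. For a leaf $c$, write $c_j$ for its ancestor in layer $j$, so $c_1=c$.

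**Guesses.** A *guess* $g$ assigns to each symbol either a value in $[R^2]$ or a blank. The *payoff* of a symbol is:

- $3R^2/4$ if it equals its guess;
- $R^2/(4(R^2-1))$ if it differs from its guess;
- $1$ if the guess is blank.

Each payoff has mean 1 and lies in $[1/4,R^2]$.

**The supermartingales.** Fix $c$ and $g$. For $0\le j\le k$, let $M^j_t$ be the product of the payoffs revealed by time $t$ in the blocks of the following nodes:

- all left siblings of $c_i$, for $j<i\le k$;
- if $j\ge1$, all children of $c_{j+1}$.

Each $M^j$ is a martingale. Let $t_j$ be the last time before the block of $c_{j+1}$ is revealed, with $t_k$ the final time. For positive coefficients $\lambda_j$,
$$\varphi_t=\sum_{j=0}^k\lambda_jM^j_t\,\mathbf 1[t\le t_j]\tag{10}$$
is a positive supermartingale. The family $\mathcal U$ has two kinds of members:

- $u(c,g)$, for guesses without blanks, with $\lambda_0=R$ and $\lambda_1=\dots=\lambda_k=1/R$. Its initial value is at most $2R$.
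- $v(c,g)$, for arbitrary guesses, with all $\lambda_j=1$. Its initial value is $k+1$.

**Claim 5.2.** *Let $g$ have no blanks.*

*(a) If $2\le j\le k$ and $c_{j+1}=c'_{j+1}$, then $\rho(u(c,g),u(c',g))\le D_j$.*

*(b) Obtain $g^-$ from $g$ by blanking at most one symbol in each of the blocks of $c_1,\dots,c_k$. Let $c^*$ be the first child of $c_2$. Then $\rho(u(c,g),v(c^*,g^-))\le4R$.*

*Proof.* Suppose $i<j$ and $t\le t_i$. The children of $c_{j+1}$ revealed by time $t$ are all left siblings of $c_j$. So $M^i_t/M^j_t$ is a product of payoffs from at most $q_l$ blocks in each layer $l<j$. In particular, $M^0_t=M^1_t$ for $t\le t_0$.

(a) The terms of (10) with index at least $j$ are the same for $c$ and $c'$. Each earlier term is at most $R^{2+2\sum_{l<j}q_lb_l}$ times the term with index $j$. So both processes lie between their common part and $D_j$ times that part.

(b) For $j\ge1$, the two processes have the same $t_j$, and their martingales $M^j$ differ by at most one payoff. So the ratio of their $j$th terms lies in $[1/(4R),R]$.

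After time $t_0(c)$, both terms with index 0 vanish, because $t_0(c^*)\le t_0(c)$. Up to that time, the two martingales $M^1$ coincide. The terms with index 0 and 1 then sum to $(R+1/R)M^1_t$ in $u(c,g)$, and to $M^1_t$ or $2M^1_t$ in $v(c^*,g^-)$. All these ratios are within a factor $4R$. ∎

**Lemma 5.3.** $\Gamma(\mathcal U)\ge R^{2k+1-p}\big/\big(2^{k+2}4^p(k+1)\big)$.

*Proof.* Take a solution of (9). Since $2k+1-p\le2$, we may assume $\Gamma\le R^2$.

Choose a leaf $c$ and a guess $g$ without blanks, uniformly and independently of each other and of the symbols. For an event $E$, which may depend on all these choices, define
$$\mu(E)=\mathbb E\big[\psi_{u(c,g)}\mathbf 1_E\big].$$
Call a node *good* if at least half of its symbols equal their guesses.

**Step 1: the left siblings are good.** Let $E_0$ be the event that all left siblings of $c_1,\dots,c_k$ are good. For fixed $c$ and $g$, it is determined at time $t_0$.

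Under the measure with density $M^0_{t_0}$, the symbols of these nodes match their guesses independently with probability $3/4$. By the first constraint in (9) and Hoeffding's inequality,
$$\mu(E_0)\ge R\,\mathbb E\big[M^0_{t_0}\mathbf 1_{E_0}\big]\ge R\Big(1-\sum_jq_je^{-b_j/8}\Big)\ge\frac{3R}4 .$$

**Step 2: the upper ancestors are good.** Let $S_j$ be the event that $c_j$ is the first child of $c_{j+1}$ that is not good. For $j\ge2$, condition on $g$ and $c_{j+1}$, and fix a leaf $c'$ below $c_{j+1}$. Claim 5.2(a) gives
$$\psi_{u(c,g)}\le D_j^p\,\chi_{u(c',g)}.$$
For any values of the symbols, $S_j$ holds for at most one of the $q_j$ choices of $c_j$. Hence
$$\mu(S_j)\le\frac{D_j^p\cdot2R\,\Gamma}{q_j}\le\frac R{4k}.$$

Define
$$E_1=\{c_1,\dots,c_k\text{ are good}\},\qquad E_2=S_1\cap\{c_2,\dots,c_k\text{ are good}\}.$$
Since $E_0\subseteq E_1\cup E_2\cup S_2\cup\dots\cup S_k$, we obtain
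$$\mu(E_1)+\mu(E_2)\ge R/2.\tag{11}$$

**Step 3: bounding $\mu(E_1)$.** Independently pick a uniformly random position in each of the blocks of $c_1,\dots,c_k$. Let $Y$ be the event that all $k$ picked symbols match their guesses. On $E_1$, this has conditional probability at least $2^{-k}$, so $\mu(E_1)\le2^k\mu(Y)$.

Blank the picked positions to obtain $g^-$. Claim 5.2(b) gives
$$\psi_{u(c,g)}\le(4R)^p\chi_{v(c^*,g^-)}.$$
Condition on $c$, the positions, $g^-$ and all the symbols. This fixes the right side. The $k$ erased guesses are still uniform, so $Y$ has probability $R^{-2k}$. Therefore
$$\mu(E_1)\le2^k(4R)^pR^{-2k}\,\Gamma(k+1).\tag{12}$$

**Step 4: bounding $\mu(E_2)$.** Repeat Step 3, picking positions only in the blocks of $c_2,\dots,c_k$. Then $\mu(E_2)\le2^k\mu(S_1\cap Y)$.

This time condition on $c_2$, the positions, $g^-$ and the symbols, but not on $c_1$. This still fixes $\chi_{v(c^*,g^-)}$. The event $S_1$ holds for at most one of the $R^2$ choices of $c_1$. Independently, the $k-1$ erased guesses match with probability $R^{-2(k-1)}$. So $\mu(E_2)$ obeys the bound in (12) as well.

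Substituting both bounds into (11) proves the lemma. ∎

*Proof of Theorem 2.2.* It remains to bound $|\mathcal U|$. Implied constants depend on $k$ and $p$.

If $k=1$, there are $O(R^2\log R)$ symbols, so $\log|\mathcal U|=O(R^2\log^2R)$. If $k\ge2$, the definitions give
$$\log q_2=O(R^2\log^2R),\qquad\log q_{j+1}\le q_j^{O(1)},\qquad\log|\mathcal U|\le q_k^{O(1)}.$$
In both cases, $\log^{(k)}|\mathcal U|=O(R^2\log^2R)$.

We can therefore take $R=\Theta(\sqrt L/\log L)$ with $|\mathcal U|\le d$, and pad with unused machines. Lemmas 5.1 and 5.3 give ratio $\Omega(R^{2k+1-p})$, as claimed. ∎

## 6 Applications

**Online Scheduling.** Each job comes with a list of configurations, and each configuration loads some of $d$ machines. Since Theorem 2.1 bounds every coordinate, it applies to the makespan and to every monotone norm of the loads. It assumes nothing about job sizes or the number of configurations.

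**Online Routing.** In the general model of Aspnes et al. [1], a request has candidate paths and places a request-dependent load on each edge that it uses. The coordinates are the $d$ edges. A network of parallel edges is an instance of unrelated machines, so both of our bounds apply.

For example, taking $k=2$ and $p=4$ gives the following.

**Corollary 6.1.** *For fractional makespan minimization, and for fractional congestion minimization in this routing model, the optimal competitive ratio on instances with $\eta_4\le2$ is $(\log\log d)^{1/2\pm o(1)}$.*

## 7 Closing Remarks

We determined how the moments of a forecast's error control the competitive ratio of fractional online load minimization. The upper and lower bounds come from the same object, a stable majorant of a supermartingale.

Three questions remain open here.

- At an odd integer $p=2k+1$, our main theorems only place the ratio between $(\log^{(k+1)}d)^{1-o(1)}$ and $(\log^{(k)}d)^{o(1)}$. Theorem 2.5 shows that the lower end is right for $p=3$.
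- We do not know whether the optimal ratio can be attained in polynomial time for every $p$.
- Our results do not cover maximization. There the price of a request is a submartingale, and the monotonicity of (4) fails.

## A Stateless Rules

*Proof of Proposition 2.4.* Let $\rho=d^{1/(p+1)}$. Request $B_i$ takes time 1 on machine $i$ and time $\rho$ on every other machine. The forecast has one unit of each $B_i$.

Suppose that the rule sends at least half of every $B_i$ away from machine $i$. On the forecast itself, its average load is at least $\rho/2$, while $\mathrm{OPT}=1$.

Otherwise, more than half of some $B_i$ stays on machine $i$. Replace mass $\rho^{-p}$ of every other class by $B_i$. This instance has $\eta_p^p\le2$ and $\mathrm{OPT}\le2$. The rule loads machine $i$ by at least $d\rho^{-p}/2=\rho/2$. ∎

## B An Explicit Algorithm

Normalize $z=\mathbf 1$, and let $y_j\in\operatorname{conv}B_j$ be the forecast's solution. For a list $J$ of pairs $(A_t,n_t)$, define
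$$H_q(J)=\min_\pi\max_j\frac1{m_j}\sum_t\pi_{tj}\rho_{tj}^q,$$
where $\pi\ge0$ is required only to satisfy $\sum_j\pi_{tj}=n_t$.

Call a nonnegative function $\psi$ on requests *$q$-regular* if $\psi(A)\le\rho(A,B)^q\psi(B)$ whenever the distortion is finite. We use the following criterion:
$$\psi(J)\le H\,\psi(\hat I)\ \text{ for all $q$-regular }\psi\quad\Longrightarrow\quad H_q(J)\le H.\tag{13}$$
This is linear programming duality. Given optimal dual weights $\beta_j\ge0$ with $\sum_jm_j\beta_j=1$, take $\psi(A)=\min_j\beta_j\rho(A,B_j)^q$, over classes at finite distortion. This function is $q$-regular, with $\psi(J)=H_q(J)$ and $\psi(\hat I)\le1$.

**Lemma B.1.** *Let $H,C>0$, and suppose $H_{2q+1}(J)\le H$. An online algorithm can serve part of $J$ with load at most $2HC\cdot\mathbf 1$, leaving a remainder $J'$ with $H_q(J')\le2He^{-C}$.*

*Proof.* Keep a counter $x_j$ for each class, initially zero, and let $w_j=e^{x_j/(2H)}$. Pour each request $A$ continuously into the classes that minimize $w_j\rho(A,B_j)^{q+1}$. Each unit poured into class $j$ raises $x_j$ by $\rho(A,B_j)/m_j$.

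While $w_j<e^C$, serve this mass by the counterpart of $y_j$ in $\operatorname{conv}A$. Otherwise, pass it to $J'$. The served load is at most $\sum_j2HC\,m_jy_j\le2HC\cdot\mathbf 1$.

Fix a $q$-regular $\psi$. Let $\Phi=\sum_jm_j\psi(B_j)w_j$, whose initial value is $\psi(\hat I)$. Let $Q$ be the integral of $\psi(A)\min_jw_j\rho(A,B_j)^{q+1}$ over all poured mass. Regularity gives
$$\Phi_{\rm final}-\psi(\hat I)\le Q/(2H).$$
Now compare each choice with a matrix $\pi$ that witnesses $H_{2q+1}(J)\le H$. The weights only increase, so
$$Q\le\sum_{t,j}\pi_{tj}\,\psi(B_j)\,w_j^{\rm final}\rho_{tj}^{2q+1}\le H\,\Phi_{\rm final}.$$
Together these give $Q\le2H\psi(\hat I)$. Passed mass has $w_j\ge e^C$, so $Q\ge e^C\psi(J')$. The claim follows from (13). ∎

*Proof of Theorem 2.5.* We show by induction on $k$ that $H_{2^k-1}(J)\le H$ permits load at most $\Gamma_kH$, where
$$\Gamma_1=2\ln(2d),\qquad\Gamma_{k+1}=2\ln\Gamma_k+2.$$

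For $k=1$, the list has an offline solution of load at most $H$. As in [1], continuously choose an option $v$ that minimizes $\sum_iv_ie^{\ell_i/(2H)}$. Comparison with the offline solution shows that the final potential $\Phi=\sum_ie^{\ell_i/(2H)}$ satisfies $\Phi-d\le\Phi/2$. Hence $\ell_i\le2H\ln(2d)$.

For the inductive step, apply Lemma B.1 with $q=2^k-1$ and $C=\ln\Gamma_k$, and give the remainder to the algorithm for $k$. The total load is at most $2HC+2He^{-C}\Gamma_k=\Gamma_{k+1}H$.

Finally, $H_{2^k-1}(I)\le\eta^p$ and $\Gamma_k=O(\log^{(k)}d)$. ∎
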